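\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}

\begin{document}

\title{A Short Proof of the Comparison between\\ Pricing and Intervention in Slotted-Aloha}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish users of a slotted-Aloha channel can be restrained by charging them (\emph{pricing}) or by threatening to jam them (\emph{intervention}). Canzian, Xiao, Zorzi and van der Schaar compared the two schemes for logarithmic utilities and linear prices. They proved that intervention attains the maximum welfare under perfect monitoring, and also under sufficiently small uniform noise that is known to everyone. For identical users who know the noise, they found numerically that intervention is better below a threshold number of users and that pricing is better above it. This note derives both efficiency results from one algebraic identity, and proves the existence of the threshold without computing the optimal prices. The half-width of the noise is assumed to be at most $1/4$. The remaining design formulas of those authors are recovered in appendices that the main proof does not use.
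\end{abstract}

\section{Introduction}

On a random access channel, a user gains by transmitting more often, while the cost of the extra collisions falls on the others. If every user acts on this incentive, no packet gets through. One remedy is to charge for transmissions, as in \cite{Wang}. Another, developed by Park and van der Schaar \cite{PS09,PS12}, is to install a device that observes the users and degrades their service when they transmit too much.

Canzian, Xiao, Zorzi and van der Schaar \cite{CXZS} compared these remedies in slotted-Aloha; see also \cite{Journal,Thesis}. Their report labels no statement as a theorem. We take its main theorem to be the comparison announced in its abstract and introduction, together with the efficiency results behind it, and we state it as Theorem~\ref{thm}. In \cite{CXZS} the efficiency results come from two separate analyses of piecewise utilities, and the noisy one needs a two-case estimate of a second derivative. The comparisons under noise, including the threshold, are read from plots, after the optimal schemes have been computed in four further appendices.

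Our proof has three steps.
\begin{enumerate}
\item A price or an intervention rule matters only through the action that it induces and the \emph{loss} that it inflicts at that action. Neither depends on the number of users.
\item Averaged over uniform noise of half-width $\e$, a rule that jams above a cutoff becomes an affine rule of slope $1/(2\e)$. The noisy efficiency result is therefore an instance of the noiseless one, which follows from the identity \eqref{eq:id}.
\item An additional user hurts a scheme less when that scheme induces a smaller action. Pricing can match intervention only by inducing a smaller action, so once it catches up it stays ahead.
\end{enumerate}
The argument uses no second derivative and solves no noisy pricing problem. The saving lies mainly in the noisy case, since the noiseless proof in \cite{CXZS} is already short. Our comparison is with the text of \cite{CXZS}; we have not examined the proofs in \cite{Journal,Thesis}. Table~\ref{tab} lists the bounds on the losses that we use.

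\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Scenario} & \textbf{Linear pricing} & \textbf{Suitable intervention rule}\\
\hline
Perfect monitoring & $1$ & $0$\\
\hline
Noise unknown to the users & at least $3/4$ & at most $\ln 2$\\
\hline
Noise known to everyone & positive & $0$, if $2\e\le x\le 1-\e$\\
\hline
\end{tabular}
\caption{Loss at an induced action $x$, for noise of half-width $\e\le 1/4$.}
\label{tab}
\end{table}

Several ingredients are borrowed. The model and the rules are those of \cite{CXZS}. The slope $1/a$ for a target $a$, and the parabola that it produces, go back to \cite[Prop.~2]{PS09}. The average of the cutoff rule is computed in \cite[App.~E]{CXZS}; what we add is that this formula already finishes the proof. Finding the cost of inducing each action before choosing the action is the method of Grossman and Hart \cite{GH}. Step 3 is a single-crossing argument of the kind used in monotone comparative statics \cite{MS}. No result of these papers is assumed below.

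Sections~\ref{sec:sys} and~\ref{sec:game} give the model and state the theorem. Section~\ref{sec:per} proves it for perfect monitoring, and Section~\ref{sec:imp} for imperfect monitoring. Section~\ref{sec:con} concludes. The appendices prove supplementary design formulas.

\section{System model}\label{sec:sys}

There are $n\ge2$ users. User $k$ transmits in each slot with probability $p_k\in[0,1]$, called its \emph{action}, and has a valuation $\theta_k>0$. Its throughput is $T_k(p)=p_k\prod_{j\ne k}(1-p_j)$ and its utility is $\theta_k\ln T_k(p)$, with $\ln0=-\infty$. The \emph{welfare} is the sum of the utilities.

Put $\Theta=\sum_k\theta_k$ and $p_k^*=\theta_k/\Theta$. Collecting the terms that contain each $p_k$, the welfare is $\sum_k h_k(p_k)$, where
\begin{equation}\label{eq:h}
h_k(x)=\theta_k\ln x+(\Theta-\theta_k)\ln(1-x),\qquad
h_k'(x)=\frac{\Theta\,(p_k^*-x)}{x(1-x)}.
\end{equation}
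Thus $h_k$ strictly increases up to $p_k^*$ and strictly decreases afterwards. The maximum welfare is $U^*=\sum_kh_k(p_k^*)$, attained only at $p^*$.

\section{Game model and design problem formulation}\label{sec:game}

Write $[z]_a^b=\min\{\max\{z,a\},b\}$ and $z_+=\max\{z,0\}$. When user $k$ plays $x$, the network observes an estimate $\hat x$. Under \emph{perfect monitoring}, $\hat x=x$. Under \emph{imperfect monitoring}, $\hat x=[x+\xi_k]_0^1$ with $\xi_k$ uniform on $[-\e_k,\e_k]$. We read the assumption $0<\e_k\ll1$ of \cite{CXZS} as $0<\e_k\le1/4$, which covers all the values used there. We drop the index $k$ when discussing one user.

\subsection{Pricing}

A linear price $c_k\ge0$ changes the utility of user $k$ to
\[
\theta_k\ln T_k(p)-c_km_k(p_k),\qquad m_k(x)=\E[\hat x].
\]

\subsection{Intervention}

An intervention rule is a measurable map $f_k:[0,1]\to[0,1]$, giving the probability of jamming an acknowledgment as a function of the estimate. It changes the utility to
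\[
\theta_k\ln\bigl(s_k(p_k)\,T_k(p)\bigr),\qquad s_k(x)=1-\E[f_k(\hat x)].
\]
The \emph{affine rule} with target $t\in[0,1]$ and slope $r\ge0$ is $f(y)=[r(y-t)]_0^1$. The \emph{extreme rule} with target $t$ jams when the estimate exceeds $t$, and never otherwise.\footnote{For $t=1$ we let it jam when the estimate equals $1$. Without this convention it would never jam, and the endpoint case of \cite[Lemma~4]{CXZS} would fail.}

\subsection{The design problem and the main theorem}

The designer chooses the prices or the rules to maximize the welfare at the best Nash equilibrium. We disregard the collapsed equilibria, in which some user expects utility $-\infty$. They exist under every scheme, for example when two users play $1$. A scheme with no other equilibrium has welfare $-\infty$.

If all utilities are finite, all actions lie in $(0,1)$, and the other users contribute only a finite additive constant to the utility of a given user. Accordingly, for $x\in(0,1)$ we say that
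\begin{itemize}
\item a price \emph{induces} $x$ if $x$ maximizes $\theta\ln y-c\,m(y)$ over $y\in[0,1]$; its \emph{loss} is then $\ell=c\,m(x)/\theta$;
\item a rule \emph{induces} $x$ if $x$ maximizes $y\,s(y)$ over $y\in[0,1]$ with a positive maximum; its \emph{loss} is then $\ell=-\ln s(x)$.
\end{itemize}
A user who is unaware of the noise maximizes with $m(y)=y$ or $s(y)=1-f(y)$, but the loss is always computed with the true $m$ or $s$. The equilibria are exactly the profiles of induced actions, and their welfare is
\begin{equation}\label{eq:W}
W=\sum_k\bigl(h_k(p_k)-\theta_k\ell_k\bigr).
\end{equation}
Losses are nonnegative, so $W\le U^*$ for every scheme.

\begin{theorem}\label{thm}
In the model above the following hold.
\begin{enumerate}
\item[(a)] Let monitoring be perfect. The affine rules with $t_k=p_k^*$ and $r_k\ge1/p_k^*$ have $p^*$ as their only equilibrium and yield $U^*$, so they are optimal among all intervention rules. The optimal linear prices are $c_k=\Theta$, and they yield $U^*-\Theta$.
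\item[(b)] Let monitoring be imperfect and the users unaware of the noise. If the designer is also unaware, and so uses the schemes in (a), intervention yields strictly more welfare than pricing. If the designer is aware, every price vector is strictly outperformed by suitable affine rules.
\item[(c)] Let monitoring be imperfect and everyone aware of the noise. If $2\e_k\le p_k^*\le1-\e_k$ for all $k$, the extreme rules with $t_k=p_k^*+\e_k$ have $p^*$ as their only equilibrium and yield $U^*$, so they are optimal among all intervention rules.
\item[(d)] Let monitoring be imperfect and everyone aware of the noise, with $\theta_k=\theta$ and $\e_k=\e$ for all $k$. Let intervention use the extreme rule with target $\max\{1/n,2\e\}+\e$. There is an integer $N>1/(2\e)$, depending only on $\e$, such that intervention strictly outperforms every price vector when $n<N$, and some price vector strictly outperforms intervention when $n>N$.
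\end{enumerate}
\end{theorem}

Part (a) contains Propositions 1 and 2 and Corollary 1 of \cite{CXZS}. Part (c) is its Proposition 6 and Corollary 2. The condition $p_k^*\le1-\e_k$ says that the target is admissible, and is assumed in its Lemma 4. Parts (b) and (d) are the comparisons that \cite{CXZS} obtains numerically, and the rule in (d) is the one used there.

\section{Perfect monitoring}\label{sec:per}

\subsection{Pricing design}

\begin{lemma}\label{lem:price}
For a user who assumes perfect monitoring, the price $c$ induces $x\in(0,1)$ if and only if $c=\theta/x$. The loss is $m(x)/x$.
\end{lemma}

\begin{IEEEproof}
The function $\theta\ln y-cy$ is concave, with derivative $\theta/y-c$.
\end{IEEEproof}

\subsection{Intervention design}

\begin{lemma}\label{lem:ramp}
Let $0<a<1$ and $r\ge0$. The point $a$ maximizes $y\bigl(1-[r(y-a)]_0^1\bigr)$ on $[0,1]$ if and only if $ra\ge1$. It is then the only maximizer.
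\end{lemma}

\begin{IEEEproof}
For $y\le a$ the function equals $y$. For $y>a$ it is the positive part of
\begin{equation}\label{eq:id}
y\bigl(1-r(y-a)\bigr)=a-(y-a)(ry-1).
\end{equation}
If $ra\ge1$, this is less than $a$ for every $y>a$. If $ra<1$, it exceeds $a$ for $y$ slightly above $a$.
\end{IEEEproof}

\subsection{Comparison between pricing and intervention}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}(a)]
By Lemma~\ref{lem:ramp}, the stated rules induce only $p^*$. Their losses are $0$, so $W=U^*$. By Lemma~\ref{lem:price}, prices can induce any $p\in(0,1)^n$, always with losses $1$. Hence their best welfare is $U^*-\Theta$, attained exactly at $c_k=\theta_k/p_k^*=\Theta$.
\end{IEEEproof}

\section{Imperfect monitoring}\label{sec:imp}

The mean estimate $m$ is now positive, continuous and strictly increasing on $[0,1]$, since $m'(x)=\Pr(0<x+\xi<1)>0$. Also $m(x)\ge x$ for $x\le1-\e$, because there the truncation can only raise the estimate.

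\subsection{Users who are unaware of the noise}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}(b)]
Fix $x\in(0,1)$. The price that induces $x$ has loss $m(x)/x$. This is at least $1$ if $x\le1-\e$, and at least $m(1-\e)\ge3/4$ otherwise. By Lemma~\ref{lem:ramp}, an affine rule with target $x$ and slope at least $1/x$ also induces $x$. It does not jam when $\xi\le0$, so its loss is at most $\ln2<3/4$. By \eqref{eq:W}, intervention is strictly better at every profile that prices can induce, and in particular at $p^*$.
\end{IEEEproof}

\subsection{Users who are aware of the noise}

\begin{lemma}\label{lem:ext}
Let $0<a\le1-\e$. For an aware user, the extreme rule with target $a+\e$ induces $a$ if and only if $a\ge2\e$. It then induces no other action, and its loss is $0$.
\end{lemma}

\begin{IEEEproof}
We have
\begin{equation}\label{eq:smooth}
s(y)=1-\Pr(y+\xi>a+\e)=1-\Bigl[\frac{y-a}{2\e}\Bigr]_0^1 .
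\end{equation}
So $s(a)=1$, and Lemma~\ref{lem:ramp} applies with $r=1/(2\e)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}(c)]
Apply Lemma~\ref{lem:ext} with $a=p_k^*$, and then \eqref{eq:W}.
\end{IEEEproof}

\subsection{Comparison between pricing and intervention}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}(d)]
Dividing utilities and prices by $\theta$, assume $\theta=1$. Every $h_k$ equals
\[
H_n(x)=\ln x+(n-1)\ln(1-x).
\]
By Lemma~\ref{lem:ext}, intervention induces $\max\{1/n,2\e\}$ with no loss. By \eqref{eq:h}, its welfare per user is $I_n=\max_{2\e\le a<1}H_n(a)$. Since $H_{n+1}(a)=H_n(a)+\ln(1-a)$,
\begin{equation}\label{eq:step}
I_{n+1}\le I_n+\ln(1-2\e).
\end{equation}

Call $(x,\ell)$ a \emph{priced pair} if some price induces $x$ with loss $\ell$. This notion does not depend on $n$. Moreover $\ell>0$, because at price $0$ the user plays $1$. Put
\[
D_n(x,\ell)=H_n(x)-\ell-I_n .
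\]
By \eqref{eq:W}, the welfare of pricing minus that of intervention is the sum of $D_n$ over the pairs of the $n$ users. We need three facts.
\begin{enumerate}
\item[(i)] If $x\ge2\e$ or $n\le1/(2\e)$, then $H_n(x)\le I_n$, so $D_n<0$.
\item[(ii)] If $x<2\e$, then \eqref{eq:step} gives $D_{n+1}-D_n\ge\ln\frac{1-x}{1-2\e}>0$ for every $n$.
\item[(iii)] For each $b\in(0,1)$ there is a priced pair with $x<b$. Indeed, $\ln y-c\,m(y)$ attains its maximum on $(0,1]$. On $[b,1]$ it is at most $-c\,m(b)$, which for large $c$ is less than its value $\ln(b/2)-c\,m(b/2)$ at $b/2$.
\end{enumerate}
By (iii) and (ii), $D_n\to+\infty$ for some priced pair. Let $N\ge2$ be the least integer for which some priced pair has $D_N\ge0$. For $n<N$ every pair has $D_n<0$, so intervention outperforms every price vector. By (i), $N>1/(2\e)$, and a pair with $D_N\ge0$ has $x<2\e$. By (ii), that pair has $D_n>0$ for all $n>N$. Charging its price to every user then outperforms intervention.
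\end{IEEEproof}

This completes the proof of Theorem~\ref{thm}.

\subsection{Further design results}

A designer may also want the optimal parameters in the cases that the theorem bypasses. By \eqref{eq:W} they can be chosen one user at a time, so we write $\theta,\e,p^*,h$ for $\theta_k,\e_k,p_k^*,h_k$. The first three results are Propositions 3, 4 and 5 of \cite{CXZS} in compact form. The second also covers targets above $1-\e$, which the proof in \cite{CXZS} sets aside.

\begin{proposition}\label{p:A}
If only the designer is aware of the noise, the optimal price is $\theta/x$, where $x$ is the unique root in $(0,1)$ of
\[
4\e x(p^*-x)+p^*(1-x)\,d(x)=0,\qquad d(x)=(\e^2-x^2)_++\bigl(x^2-(1-\e)^2\bigr)_+ .
\]
The points $x$ and $p^*$ lie in the same one of the intervals $(0,\e)$, $[\e,1-\e]$, $(1-\e,1)$, and $x=p^*$ in the middle one.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:A}.
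\end{IEEEproof}

\begin{proposition}\label{p:B}
If only the designer is aware of the noise, an optimal affine rule has target $x$ and slope $1/x$, where $x$ is the unique root in $(0,1)$ of
\[
p^*(1-x)g'(x)=(1-p^*)g(x),\qquad g(x)=x-\frac{w(2\e-w)}{4\e},\quad w=\min\{x,\e,1-x\}.
\]
Let $x_0=p^*+\e(1-p^*)/4$. If $\e\le x_0\le1-\e$, then $x=x_0$. If $x_0<\e$, then $x$ is the root in $(0,\e)$ of $(1+p^*)x^2+2(\e-p^*)x-2\e p^*=0$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:B}.
\end{IEEEproof}

\begin{proposition}\label{p:C}
Let everyone be aware of the noise. Let $\bar x\in(1/2,1-\e)$ solve $\bar x\ln\bar x-\bar x=\e/4-1$, and let $z$ be the positive root of $2z^2-p^*(2-\e)z-p^*\e=0$. Put $x=\min\{z,\e\}$ if $p^*<\e$, and $x=\min\{p^*,\bar x\}$ otherwise. The optimal price is $2\e\theta/(x(x+\e))$ if $x<\e$, and $\theta/x$ otherwise.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:C}.
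\end{IEEEproof}

When $p^*<2\e$, the best rule for aware users is found in \cite{CXZS} only by a numerical search over affine rules. The last result gives it in closed form, and shows that a threshold persists when intervention is optimized too.

\begin{proposition}\label{p:D}
Let everyone be aware of the noise, and let $p^*\le1-\e$. Put $a=p^*$ if $p^*\ge2\e$, and $a=[2p^*/(1+p^*)]_{\e/2}^{2\e}$ otherwise. The extreme rule with target $\min\{a+\e,\,2a-\e\}$ is optimal among all intervention rules. For identical users, Theorem~\ref{thm}(d) also holds for this rule, with a possibly different $N$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:D}.
\end{IEEEproof}

As a numerical illustration, take identical users and $\e=0.1$. Evaluating these formulas, the rule of Theorem~\ref{thm}(d) is ahead of pricing up to $n=15$, the value reported in \cite{CXZS}. The optimal rule is ahead up to $n=56$.

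\section{Conclusions}\label{sec:con}

In this model, pricing and intervention can be compared through the loss that each inflicts at a given action. A price always causes a loss. An affine rule of slope $r$ enforces a target $a$ at no loss when $ra\ge1$, and uniform noise turns the extreme rule into one of slope $1/(2\e)$. This accounts for the condition $a\ge2\e$. Prices can induce arbitrarily small actions, so with identical, aware users they eventually overtake intervention and never fall behind again.

\appendices

\section{Proof of Proposition~\ref{p:A}}\label{app:A}

For a differentiable loss $\ell(x)$,
\begin{equation}\label{eq:phi}
\frac{1-x}{\theta}\,(h-\theta\ell)'(x)=\varphi(x)-\frac{1-p^*}{p^*},\qquad
\varphi(x)=(1-x)\Bigl(\frac1x-\ell'(x)\Bigr).
\end{equation}
If $\varphi$ is continuous and strictly decreases from $+\infty$ to $0$ on $(0,1)$, then \eqref{eq:phi} has exactly one zero, and this zero maximizes $h-\theta\ell$.

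Integrating the two truncations gives
\begin{equation}\label{eq:m}
m(x)=x+\frac{(\e-x)_+^2-(x-1+\e)_+^2}{4\e}.
\end{equation}
By Lemma~\ref{lem:price}, $\ell(x)=m(x)/x$, and so
\[
\varphi(x)=(1-x)\Bigl(\frac1x+\frac{d(x)}{4\e x^2}\Bigr).
\]
This is continuous and has the required limits. On $(0,1-\e]$ both factors are positive and strictly decreasing. On $(1-\e,1)$,
\[
\varphi'(x)\le-\frac1{x^2}+\frac{(1-x)(1-\e)^2}{2\e x^3}<0,
\]
because $1-x<\e$ and $(1-\e)^2<x$. Multiplying \eqref{eq:phi} by $4\e x^2p^*$ gives the stated equation. The location of the root follows from $\varphi(x)=(1-x)/x$ on $[\e,1-\e]$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{p:B}}\label{app:B}

Suppose that an affine rule $f$ induces $x$. Then $x\ge t$ and $f(x)<1$, and the right derivative of $y(1-f(y))$ at $x$ is nonpositive, so $r\ge(1-f(x))/x$. For $y\ge x$ it follows that
\[
1-f(y)=\bigl(1-f(x)-r(y-x)\bigr)_+\le\Bigl(1-\frac{y-x}{x}\Bigr)_+ .
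\]
Thus $f$ is pointwise at least the rule with target $x$ and slope $1/x$. The same is true of an extreme rule that induces $x$, since its target must be $x$. By Lemma~\ref{lem:ramp} the rule with target $x$ and slope $1/x$ induces $x$ as well, so it suffices to optimize over these rules.

For such a rule, $x\,s(x)=x-\E[\min\{\xi_+,x,1-x\}]=g(x)$. Hence $\ell=\ln(x/g)$, and $\varphi=(1-x)g'/g$ in \eqref{eq:phi}. On $(0,\e]$, $[\e,1-\e]$ and $[1-\e,1)$, respectively, $\varphi$ equals
\[
(1-x)\Bigl(\frac1x+\frac1{x+2\e}\Bigr),\qquad
\frac{1-x}{x-\e/4},\qquad
\frac{(1-x)\bigl(3\e-(1-x)\bigr)}{2\e\,g(x)} .
\]
These expressions agree at the common endpoints, and each is strictly decreasing. For the third, note that $g$ increases and that $u(3\e-u)$ increases on $[0,\e]$. The limits at $0$ and $1$ are $+\infty$ and $0$, so the optimum is the unique zero of \eqref{eq:phi}. The second expression equals $(1-p^*)/p^*$ at $x_0$. If $x_0<\e$, the zero therefore lies in $(0,\e)$, where the first expression gives the stated quadratic. \hfill$\blacksquare$

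\section{Proof of Proposition~\ref{p:C}}\label{app:C}

The function $x\ln x-x$ strictly decreases on $(0,1)$. At $1/2$ it exceeds $-15/16\ge\e/4-1$. At $1-\e$ it is less than $\e^2-1\le\e/4-1$, because $\ln(1-\e)<-\e$. So $\bar x$ is well defined.

Let $V(y)=\theta\ln y-c\,m(y)$ and $\psi(y)=y\,m'(y)$, so that $yV'(y)=\theta-c\,\psi(y)$. By \eqref{eq:m}, on $[0,\e]$, $[\e,1-\e]$ and $[1-\e,1]$, respectively, $\psi$ equals
\[
\frac{y(y+\e)}{2\e},\qquad y,\qquad\frac{y(1+\e-y)}{2\e}.
\]
It strictly increases up to $1-\e$ and then strictly decreases, since $(1+\e)/2\le1-\e$. Hence $c$ induces $x$ exactly when $x<1-\e$, $c=\theta/\psi(x)$ and $V(x)\ge V(1)$.

For $x\ge\e$, the last condition reads $\ln x-1\ge-(1-\e/4)/x$, that is, $x\le\bar x$. For $x<\e$ it always holds. Indeed, $V(x)\ge V(\e)$ and $c>\theta/\e$, while $V(\e)-V(1)$ increases with $c$ and is nonnegative at $c=\theta/\e$ by the previous case. So prices induce exactly the actions in $(0,\bar x]$, with loss
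\begin{equation}\label{eq:loss}
\ell(x)=\frac{m(x)}{\psi(x)}=\max\Bigl\{1,\ \frac12+\frac{\e}{2x}\Bigr\}.
\end{equation}

If $p^*\ge\e$, then $\min\{p^*,\bar x\}$ both maximizes $h$ and minimizes $\ell$ on $(0,\bar x]$. If $p^*<\e$, then $h-\theta\ell$ decreases on $[\e,\bar x]$, and on $(0,\e)$ its derivative has the sign of $p^*\e+p^*(2-\e)x-2x^2$. The maximizer is then $\min\{z,\e\}$. In both cases the price is $\theta/\psi(x)$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{p:D}}\label{app:D}

Let an arbitrary rule $f$ induce $x$, and put $q=1-f$. The function
\[
s(y)=\frac1{2\e}\int_{y-\e}^{y+\e}q\bigl([u]_0^1\bigr)\,du
\]
is Lipschitz with constant $1/(2\e)$. For small $\delta>0$, the optimality of $x$ therefore gives $(x+\delta)\bigl(s(x)-\delta/(2\e)\bigr)\le x\,s(x)$, that is, $s(x)\le(x+\delta)/(2\e)$. So the loss is at least
\[
\lambda(x)=\max\{0,\ \ln(2\e/x)\}.
\]
Moreover $x\ge\e/2$. Indeed, on $[0,\e/2]$,
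\[
2\e\,y\,s(y)=q(0)\,y(\e-y)+y\int_0^{y+\e}q(u)\,du .
\]
Both terms are nondecreasing there, and a term that is positive at some $x<\e/2$ is strictly larger at $\e/2$.

Conversely, every $a\in[\e/2,1-\e]$ is induced with loss $\lambda(a)$ by the extreme rule with target $\min\{a+\e,2a-\e\}$. For $a\ge2\e$ this is Lemma~\ref{lem:ext}. For $a<2\e$ the target is $2a-\e$, so $s(y)=[(2a-y)/(2\e)]_0^1$. Then $y\,s(y)\le a^2/(2\e)$, with equality exactly at $y=a$.

It remains to maximize $h-\theta\lambda$ on $[\e/2,1)$. If $p^*\ge2\e$, the maximizer is $p^*$. Otherwise the function decreases on $[2\e,1)$. On $[\e/2,2\e]$ it differs by a constant from $2\theta\ln x+(\Theta-\theta)\ln(1-x)$, which increases up to $2p^*/(1+p^*)$ and then decreases. This gives the stated $a$.

For identical users with $\theta=1$, the optimal welfare per user is thus
\[
J_n=\max_{\e/2\le a<1}\bigl(H_n(a)-\lambda(a)\bigr).
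\]
It satisfies $J_n\ge I_n$ and $J_{n+1}\le J_n+\ln(1-\e/2)$. With $v=\e/(2x)$ we have
\[
\ln(2\e/x)=\ln4+\ln v\le\ln4-1+v<\tfrac12+v .
\]
By \eqref{eq:loss}, every priced pair therefore has $\ell>\lambda(x)$, and so $H_n(x)-\ell<J_n$ whenever $x\ge\e/2$. The proof of Theorem~\ref{thm}(d) now applies with $J_n$ in place of $I_n$, and with the dividing action $\e/2$ in place of $2\e$. \hfill$\blacksquare$

\end{document}
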